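# Orienting 2-Node-Connected Graphs without a Root: How Many Pairs Lie on Directed Cycles?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chimani, Kandyba, Ljubić and Mutzel showed that a 2-node-connected graph can be oriented so that every node shares a directed cycle with a prescribed root. In general, no orientation does this for all pairs of nodes. We ask how many pairs a single orientation can serve, and answer the question up to constant factors.

Our main result is that every 2-node-connected graph with $k\ge 2$ customer nodes has a random orientation in which each pair of customers lies on a directed cycle with probability $\Omega(1/\log k)$. Hence, for any nonnegative weights on these pairs, one orientation serves an $\Omega(1/\log k)$ share of the total weight, and it can be found in polynomial time. This order is best possible, even for series-parallel graphs. If all customer pairs have the same weight, a constant share can always be served. Finally, $O(\log^2 k)$ orientations together serve every customer pair, whereas $\log_2 k$ can be necessary.

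## 1 Introduction

Directed models of survivable networks certify connectivity by an orientation. For two-node-connectivity, the certificate for two customers is a directed cycle through both, that is, a forward and a backward path with no common inner node. The models of Chimani et al. [1] provide such cycles only for pairs that contain a fixed root. We determine how much is lost when there is no root.

### 1.1 Considered Problems

All graphs are finite and simple, paths and cycles do not repeat nodes, and logarithms have base 2. Let $G=(V,E)$ be 2-node-connected, and let $\mathscr R\subseteq V$ be a set of $k\ge2$ *customers*. An orientation of $G$ *protects* a pair of distinct customers if it contains a directed cycle through both. We consider three questions.

- **Weighted demands.** Given nonnegative weights on the customer pairs, what share of the total weight can one orientation always protect?
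- **Uniform demands.** What is this share if all pairs have the same weight?
- **Covering.** How many orientations are needed so that each pair is protected by one of them?

### 1.2 Previous Work

*Rooted orientations.* By Robbins' theorem [9], $G$ has a strongly connected orientation. Its forward and backward paths may intersect, however. The following result, which is related to $st$-numberings, makes them disjoint for pairs containing a root.

**Theorem 1 (Chimani et al. [1])** *For every node $r$ of a 2-node-connected graph there is an orientation in which $r$ has in-degree 1 and lies on a directed cycle with each other node.*

Choosing the best root protects a share of at least $2/k$, and $k-1$ roots cover all pairs. We know of no better earlier bounds for general 2-node-connected graphs.

*Highly connected orientations.* Thomassen [11] characterized the graphs with a strongly 2-connected orientation. Garamvölgyi et al. [5] proved that sufficiently high connectivity gives orientations of any prescribed strong connectivity. Both results need more than 2-node-connectivity. Moreover, no amount of strong connectivity forces two given nodes onto a directed cycle [10].

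*Maximizing reachability.* The closest results concern directed paths between source–target pairs. Elberfeld et al. [4] showed that a connected graph on $n$ nodes can be oriented to connect an $\Omega(1/\log n)$ share of any list of pairs, and that this is tight. Cygan, Kortsarz and Nutov [3] replaced $n$ by the number of pairs. Contracting the 2-edge-connected components reduces that problem to trees. In our setting this would contract the whole graph. Casablanca et al. [2] study the average connectivity of orientations, where the paths in the two directions need not avoid each other.

*Several orientations.* A related covering parameter is the Frank number of Hörsch and Szigeti [7]. It counts the orientations needed so that each edge can be deleted from one of them without destroying strong connectivity.

### 1.3 Our contribution

We prove the following worst-case bounds for 2-node-connected graphs with $k\ge2$ customers.

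| | always achievable | limit on some instances |
|---|---|---|
| weighted demands | share $1/(2304\log k)$ | share $2/\log k$, for $k$ a power of two |
| uniform demands | $k^2/64$ pairs | $k^2/4$ pairs |
| covering | $\lceil 3200\log^2k\rceil$ orientations | $\lceil\log k\rceil$ orientations needed |

The first two questions are thus settled up to constants, which we have not optimized. For the third, a factor of order $\log k$ remains open.

The first row contains the tree bound of [4] as a special case, up to its constant. To see this, attach a new leaf to every node of a tree, join these leaves to one further node, and take the new leaves as customers. A protected pair then yields a directed path in the tree, and reversing all edges with probability $1/2$ handles ordered pairs. So arbitrary 2-node-connected graphs, with the added requirement of node-disjointness, are no worse than trees.

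## 2 Protecting Every Pair with Probability $\Omega(1/\log k)$

**Theorem 2 (Root-free orientation)** *Let $G$ be 2-node-connected, with $k\ge2$ customers. There is a probability distribution on the orientations of $G$ under which every pair of customers is protected with probability at least $1/(2304\log k)$.*

We build an ear decomposition of logarithmic depth and then orient it at one of $O(\log k)$ scales. The difficult pairs are those whose connections to an ear interlace. For them we reverse parts of the ears, in such a way that other cycles can bypass the reversed parts.

We first subdivide one edge by a new node $r$, which is not a customer. Any orientation of the subdivided graph gives an orientation of the original graph that retains all directed cycles. So from now on, $G$ has a non-customer $r$ of degree 2.

For $K\subseteq V$, let $N(K)$ be the set of nodes outside $K$ with a neighbor in $K$, and let $E(K)$ be the set of edges with an end in $K$. A *path through $K$* has two distinct ends in $N(K)$ and a nonempty interior contained in $K$.

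### 2.1 Pieces and Ears

The following construction applies a rooted form of the cycle separators of Kao [8] recursively.

**Definition 1 (Pieces)** We define a rooted tree of connected node sets, called *pieces*. Each piece $K$ has an *ear* $P_K$, with tail $t(K)$, head $h(K)$ and interior $I_K\subseteq K$. The *children* of $K$ are the components of $G[K\setminus I_K]$ that contain a customer. A child is *large* if it contains more than half of the customers of $K$.

The top piece is $K_0=V\setminus\{r\}$. Its candidate ears are the cycles through $r$, each with a direction of traversal, and $t(K_0)=h(K_0)=r$.

Let $K$ be a child of $M$. As $M$ is connected, $N(K)$ meets $I_M$. Let $h(K)$ be the last node of $P_M$ that lies in $N(K)$. There are two possibilities.

- If $h(K)\in I_M$, we call $K$ *regular*. Its candidate ears are the paths through $K$ that end in $h(K)$. Its *anchor* is $\alpha(K)=h(K)$.
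- If $h(K)=h(M)$, we call $K$ *singular*. Its candidate ears are the paths through $K$ from $I_M$ to $h(K)$. Its *anchor* is $\alpha(K)=t(K)$.

In both cases the anchor lies in $I_M$. For every piece we choose a candidate ear that leaves no large child, if there is one. Otherwise we choose a candidate whose large child has as few nodes as possible.

Both neighbors of $r$ lie in $I_{K_0}$. For $K\ne K_0$, the set $N(K)$ therefore avoids $r$ and separates $K$ from $r$. Hence $|N(K)|\ge2$, and candidate ears always exist. Also, all children of $K_0$ are regular.

Let $S_K$ be the union of $r$ and the ears of the proper ancestors of $K$. Since $N(K)\subseteq I_M\cup N(M)$ for each child $K$ of $M$, induction gives:

**Observation 1** *Two pieces are either nested, or disjoint and nonadjacent. The graph $S_K$ contains $N(K)$ and avoids $K$. If a set of pieces is closed under taking parents, and each of their ears is directed in either of its two directions, then these ears together with $r$ form a strongly connected graph.*

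**Lemma 1** *The piece $K_0$ has no large child, and every piece has depth at most $2\log k$.*

*Proof* Suppose that $K$ has a large child $Z$. We consider two ways of rerouting $P_K$.

1. If $N(Z)$ contains at least two nodes of $P_K$, take two that are consecutive along $P_K$ among such nodes. Replace the subpath between them by a path through $Z$.
2. Suppose that $K$ is regular and $N(Z)$ contains only one node $y$ of $P_K$. Then $y\in I_K$, and $N(Z)$ has a second node $x\in N(K)$ that is not on $P_K$. Replace the part of $P_K$ before $y$ by a path through $Z$ from $x$ to $y$.

Either operation gives a candidate ear whose interior contains all of $N(Z)\cap K$ and at least one node of $Z$. Each new child is thus a proper subset of $Z$ or disjoint from $Z$. In the latter case it is not large. This contradicts the choice of $P_K$, so neither operation applies.

For $K=K_0$ we have $N(Z)\subseteq I_K$, so the first operation would apply. For regular $K$, one of the two would apply. Hence $K$ is singular, and $N(Z)$ meets $P_K$ in a single node, which lies in $I_K$. Then $Z$ is regular and has no large child itself.

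Consequently, at least $\lceil d/2\rceil$ of the steps from $K_0$ to a piece of depth $d$ halve the number of customers. Every piece contains a customer, so $d\le2\log k$. ∎

### 2.2 Routes

For $K\ne K_0$, let $O_0(K)$ be an orientation of $E(K)$ that directs the ears of all pieces $Q\subseteq K$ from tail to head. Obtain $O_1(K)$ from it by reversing the ears of those $Q\subseteq K$ with $h(Q)=h(K)$. We call $O_0(K)$, $O_1(K)$ and their reversals the four *standard orientations* of $K$.

**Lemma 2** *One can assign to each piece $K\neq K_0$ and each customer $v\in K$ a node $\beta(K,v)\in N(K)\setminus\{\alpha(K)\}$ with the following properties.*

*(a) Some path through $K$ contains $v$, has ends $\alpha(K)$ and $\beta(K,v)$, and is directed in $O_0(K)$ or in $O_1(K)$. If $K$ is regular, then $O_0(K)$ directs it towards $\alpha(K)$.*

*(b) There is a piece $Q$ with $v\in Q\subseteq K$ such that $\beta(K,v)$ is an end of $P_Q$, and $\beta(L,v)=\beta(K,v)$ for all pieces $L$ with $Q\subseteq L\subseteq K$.*

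We call the path in (a) the *route* of $v$ in $K$. Each of its two directions occurs in a standard orientation. Property (b) will allow us to shorten a route while keeping one of its ends.

*Proof* If $v\notin I_K$, let $K'$ denote the child of $K$ that contains $v$. Define $b(K,v)\in N(K)$ recursively by

$$
b(K,v)=\begin{cases}t(K)&\text{if } v\in I_K \text{ or } b(K',v)\in I_K,\\ b(K',v)&\text{otherwise.}\end{cases}\tag{1}
$$

We prove two claims by induction from the leaves of the tree of pieces.

*Claim 1: $b(K,v)\ne h(K)$, and $O_0(K)$ has a directed path through $K$ from $b(K,v)$ via $v$ to $h(K)$.*

If $v\in I_K$, take $P_K$. Otherwise take the path for $K'$, which leads from $b'=b(K',v)$ to $h(K')$. We have $b'\in N(K')\setminus\{h(K')\}$, and $h(K')$ is the last node of $N(K')$ on $P_K$. So if $b'$ lies on $P_K$, it strictly precedes $h(K')$. Append the part of $P_K$ from $h(K')$ to $h(K)$. If $b'\in I_K$, also prepend the part from $t(K)$ to $b'$. No node is repeated, and the claim follows.

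*Claim 2: if $K$ is singular and $b(K,v)\ne t(K)$, then $O_1(K)$ has a directed path through $K$ from $b(K,v)$ via $v$ to $t(K)$.*

Here the second case of (1) applies, so $b:=b(K,v)=b(K',v)\notin I_K$. We first find in $O_1(K)$ a directed path through $K'$ from $b$ via $v$ to $\alpha(K')$.

- If $K'$ is regular, then $h(K)\notin N(K')$, so no piece inside $K'$ has head $h(K)$. Thus $O_1(K)$ agrees with $O_0(K')$ on the ears inside $K'$, and Claim 1 gives the path.
- If $K'$ is singular, then $O_1(K)$ agrees with $O_1(K')$ on these ears. Also $b\ne t(K')$, because $t(K')\in I_K$. Induction gives the path.

Now continue from $\alpha(K')\in I_K$ along the reversed ear $P_K$ to $t(K)$. This proves Claim 2.

Put $\beta(K,v)=b(K,v)$ if $b(K,v)\ne\alpha(K)$, and $\beta(K,v)=h(K)$ otherwise. The second case occurs only for singular $K$. The two claims give (a).

For (b), take $Q=K$ if $\beta(K,v)=h(K)$. Otherwise descend from $K$ towards $v$, and let $Q$ be the first piece for which the first case of (1) applies. Then $b(L,v)=t(Q)=\beta(K,v)$ whenever $Q\subseteq L\subseteq K$. If $L\ne K$, the anchor $\alpha(L)$ lies in $K$, while $t(Q)$ does not. Hence $\beta(L,v)=b(L,v)$. ∎

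### 2.3 Scales and Windows

We assign weights from the leaves of the tree upwards. For a piece $K$ and a node $x\in I_K$, let

$$
\omega(x)=\sum_{Q:\ x\in\{t(Q),h(Q)\}}\varphi(Q),\qquad W(K)=\sum_{x\in I_K}\omega(x),\qquad \varphi(K)=4W(K)+2 .
$$

By Observation 1, the first sum involves only proper descendants of $K$. Every child $K$ of $M$ has its anchor in $I_M$, so $\varphi(K)\le W(M)<\varphi(M)$. A *scale* is a number $\tau\in\{1,2,4,\dots\}$ with $2\tau\le\varphi(K_0)$.

**Lemma 3** *The number $T$ of scales is at most $9\log k$.*

*Proof* Let $\Psi(K)$ be the sum of $\varphi(Q)$ over all pieces $Q\subseteq K$. An ear has two ends, so $W(K)\le2\sum_{K'}\Psi(K')$, where $K'$ ranges over the children of $K$. Therefore $\Psi(K)\le2+9\sum_{K'}\Psi(K')$. There are at most $k$ pieces of each depth. By Lemma 1,

$$
\varphi(K_0)\le\Psi(K_0)\le 2k\sum_{0\le d\le2\log k}9^d\le\tfrac94\,k^{1+2\log 9}\le k^9 .
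$$

Hence $T\le\log\varphi(K_0)\le9\log k$. ∎

As in the alphabetic codes of Gilbert and Moore [6], we give each node an interval whose length is its weight, and use the midpoint. The *position* $\pi(x)$ of $x\in I_K$ is $\omega(x)/2$ plus the total weight of the nodes of $I_K$ that precede $x$. For distinct $x,y\in I_K$ we have

$$
|\pi(x)-\pi(y)|\ge\tfrac12\bigl(\omega(x)+\omega(y)\bigr).\tag{2}
$$

Fix a scale $\tau$. A piece $K$ is *heavy* if $\varphi(K)\ge2\tau$, and *light* otherwise. The heavy pieces include $K_0$ and are closed under taking parents. Their ears form the *skeleton* $S$. The maximal light pieces are pairwise disjoint and nonadjacent, they avoid $S$, and all their neighbors lie in $S$.

A *window* is a set of the form

$$
\{x\in I_K: j\tau\le\pi(x)<(j+1)\tau\}
$$

that has at least two nodes, where $K$ is heavy and $j$ is an integer. It is a subpath of $P_K$. Its two *halves* consist of the nodes with $\pi(x)<(j+\frac12)\tau$ and of the remaining nodes. By (2), every node of a window has weight less than $2\tau$. This gives:

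**Observation 2** *If an end of $P_Q$ lies in a window, then $Q$ is light. In particular, every node of a window has degree 2 in $S$.*

### 2.4 The Random Orientation

**Definition 2 (Orienting procedure)** All random choices below are uniform and independent.

1. Choose a scale $\tau$.
2. Direct each heavy ear in one of its two directions.
3. Give each maximal light piece one of its four standard orientations. Orient the remaining edges arbitrarily.
4. With probability $1/2$, stop. Otherwise declare each window *active* with probability $1/2$, and treat each active window $B$ as follows.

   Let $B_1,B_2$ be its halves, in the order given by Step 2. A *bypass* of $B$ is a directed path from $B_1$ to $B_2$ through a maximal light piece whose anchor lies in $B$. If $B$ has a bypass, select one that starts as early as possible. Reverse all edges of the ear between its start and the last node of $B_1$.

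Step 4 changes only skeleton edges inside active windows, so bypasses stay directed. The skeleton may lose its strong connectivity, but the following part of it survives.

**Lemma 4** *Suppose that the procedure does not stop at the beginning of Step 4. Let $B$ be a window, and let $e$ be its last node in the direction of Step 2. Let $z$ be a node of $S$ that lies neither in $B$ nor in an active window. Then the final orientation has a directed path from $e$ to $z$ that meets $B$ only in $e$. Outside $S$, this path uses only maximal light pieces anchored in active windows other than $B$.*

*Proof* By Observation 1, $S$ contains a directed path $F$ from $e$ to $z$ after Step 2. At that time, every node of a window has exactly one entering and one leaving arc in $S$. If $F$ contained a second node of $B$, it would have to continue along $B$ to $e$, since $z\notin B$. Hence $F$ meets $B$ only in $e$.

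An active window $B'\ne B$ contains neither end of $F$. So $F$ either avoids $B'$ or traverses all of it. If $F$ traverses $B'$ and a bypass of $B'$ was selected, replace the subpath between the ends of that bypass by the bypass. This removes all edges that Step 4 reversed in $B'$.

Bypasses of different windows run through different maximal light pieces, because their anchors differ. The result is therefore a directed path of the required kind. ∎

### 2.5 Proof of Theorem 2

Let $u,v$ be distinct customers, and let $M$ be the smallest piece containing both. For $w\in\{u,v\}$ we use the following terms.

- If $w$ lies in a child $K_w$ of $M$, its *route* is its route in $K_w$, and its *ends* are $\alpha(K_w)$ and $\beta(K_w,w)$.
- If $w\in I_M$, its route consists of $w$ alone, and both its ends are $w$.
- We call $w$ *local* if both ends lie in $I_M$. Its *span* is then the subpath of the interior of $P_M$ between them. Otherwise $w$ has one end in $I_M$ and one in $N(M)$.

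If $K_u$ and $K_v$ both exist, they are different. The pair *crosses* if one of the two customers is local, and the other has one end in the interior of that span and one end outside that span.

**Case 1: the pair does not cross.** Let $\tau$ be the least power of two with $\tau\ge\max\{1,W(M)\}$. Then $W(M)<2\tau\le\varphi(M)$. So $\tau$ is a scale at which $M$ is heavy and its children are maximal light pieces.

Suppose that this scale is chosen and that the procedure stops at the beginning of Step 4. Then $S_M$ is strongly connected. We prescribe directions for $P_M$ and for the two routes, so that the following traversal is directed.

- (i) *Neither customer is local.* Follow the route of $u$ from $N(M)$ to $I_M$. Follow $P_M$ to the end of $v$ in $I_M$, and then the route of $v$ back to $N(M)$.
- (ii) *Exactly one is local, say $u$.* The end $a\in I_M$ of $v$ is not interior to the span of $u$. Direct $P_M$ so that $a$ comes no later than the first node of that span. Follow the route of $v$ to $a$, and then $P_M$ to its end, replacing the span of $u$ by its route.
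- (iii) *Both are local, and one span contains the other.* Traverse the larger span, replacing the smaller span by its route. Return along the route that belongs to the larger span. The larger span is not a single node, since $u\ne v$.
- (iv) *Both are local, and one span ends no later than the other begins.* Traverse $P_M$, replacing both spans by their routes.

These possibilities are exhaustive because the pair does not cross. In each of them we obtain a directed cycle through $u$ and $v$, or a directed path through $M$ that contains both. Such a path can be closed to a directed cycle within $S_M$.

We have prescribed the scale, the decision to stop, the direction of one ear and at most two standard orientations. This event has probability at least $1/(T\cdot2\cdot2\cdot16)=1/(64T)$.

**Case 2: the pair crosses.** Now neither customer lies in $I_M$. If both are local, their ends alternate along $P_M$, so each has one end interior to the span of the other and one end outside it.

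For a local customer $w$, let $\tau_w$ be the least power of two such that the positions of its two ends lie in one interval $[j\tau_w,(j+1)\tau_w)$. By Definition 1 and Lemma 2(b), both ends of $w$ are ends of ears, so both have weight at least 2. Their positions are thus at least 2 apart and lie in $[0,W(M))$. It follows that $2<\tau_w<2W(M)$.

Name the customers so that $u$ is local, and so that $\tau_u\le\tau_v$ if $v$ is local too. Put $\tau=\tau_u$. Since $2\tau<\varphi(M)$, this is a scale at which $M$ is heavy. By the minimality of $\tau_u$, the ends of $u$ lie in different halves of a window $B$. By Observation 2, $K_u$ is a maximal light piece.

Let $a\in B$ be the end of $v$ that is interior to the span of $u$. Prescribe the direction of $P_M$ for which $a$ lies in the first half $B_1$. Denote the ends of $u$ by $c\in B_1$ and $d\in B_2$. Then $c$ precedes $a$.

*We claim that $v$ lies in a maximal light piece $L\subseteq K_v$ in which its route joins $a$ to a node $z$, where either $z\notin B$, or $z$ comes after $d$ in $B_2$.*

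If $a=\alpha(K_v)$, then $K_v$ is light by Observation 2, and we take $L=K_v$. Otherwise $a=\beta(K_v,v)$, and the piece $Q$ of Lemma 2(b) is light by Observation 2. Let $L$ be the maximal light piece containing $Q$. As $M$ is heavy, we have $L\subseteq K_v$, and so $\beta(L,v)=a$. In both cases let $z$ be the other end of the route of $v$ in $L$.

If $L\ne K_v$, then $z=\alpha(L)\in K_v$, so $z\notin B$. If $L=K_v$, then $z$ lies outside the span of $u$. Should $z$ then lie in $B$, the customer $v$ is local with $\tau_v\le\tau$, and hence $\tau_v=\tau$. So $a$ and $z$ lie in different halves of $B$. Thus $z\in B_2$, and $z$ comes after $d$. This proves the claim.

Consider the event that all of the following happen:

- the scale is $\tau$, and $P_M$ receives the prescribed direction;
- $K_u$ receives a fixed standard orientation directing the route of $u$ from $c$ to $d$;
- $L$ receives a fixed standard orientation directing the route of $v$ from $z$ to $a$;
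- the procedure does not stop, and $B$ is active;
- if $z$ lies in a window other than $B$, that window is not active.

Since $K_u\ne L$, this event has probability at least $1/(T\cdot2\cdot4\cdot4\cdot2\cdot2\cdot2)=1/(256T)$.

If it occurs, the route of $u$ is a bypass of $B$, so the selected bypass starts no later than $c$. Step 4 therefore directs the ear from $a$ back to $c$, and leaves $B_2$ unchanged. We obtain the directed path

$$
z\to v\to a\to c\to u\to d .
$$

If $z\in B$, we close it along $B_2$ from $d$ to $z$. Otherwise we continue along $B_2$ to its last node $e$, and return to $z$ by Lemma 4. This return path meets $B$ only in $e$. It avoids $K_u$ and $L$, because their anchors lie in $B\cup\{z\}$. In either case we have a directed cycle through $u$ and $v$.

So every pair is protected with probability at least $1/(256T)$, and Lemma 3 completes the proof. ∎

## 3 Weighted Demands

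Theorem 2 applies to any network that satisfies a given set of pairwise two-node-connectivity requirements.

**Corollary 1** *Let $G$ be any graph with $k\ge2$ customers and nonnegative rational weights on the customer pairs. Assume that every pair of positive weight lies on a cycle. An orientation that protects at least a $1/(2304\log k)$ share of the total weight can be computed in deterministic polynomial time.*

*Proof* The 2-node-connected components of $G$ are edge-disjoint, and each pair of positive weight lies in exactly one of them. We treat them separately. Existence then follows from Theorem 2 by linearity of expectation.

The minimal choice of the ears was used only to exclude the two reroutings in Lemma 1. We may instead start from any candidate ear and reroute as long as possible. Each rerouting shrinks or removes the large child, so at most $|V|$ of them are needed per piece. All weights $\varphi(K)$ are integers bounded by $k^9$.

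For each pair, Section 2.5 gives a sufficient event that prescribes the scale and at most six further independent choices. The expected total weight of the pairs whose event occurs is therefore easy to compute, also after some choices have been fixed. We fix the scale and then the other choices one by one, never decreasing this conditional expectation. ∎

The logarithm cannot be avoided. The obstruction is the one known for directed paths in trees [4], and we include a short proof in the form needed here.

**Proposition 1** *For every $k=2^q$ with $q\ge1$, there is a 2-node-connected series-parallel graph with $k$ customers and positive pair weights in which no orientation protects more than a $2/q$ share of the weight.*

*Proof* Take a complete binary tree of height $q$, let its leaves be the customers, and join them to a new node $s$. A cycle through two leaves consists of their edges to $s$ and the tree path between them. Give a pair the weight $2^{-i}$ if its lowest common ancestor has height $i$. Each height contributes $(k/2^i)\,4^{i-1}\,2^{-i}=k/4$, so the total weight is $qk/4$.

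Fix an orientation and a tree node $x$ of height $i$. Consider the paths that go from $s$ to a leaf in the subtree of $x$ and then up to $x$. Let $f(x)$ of them be directed towards $x$, and $g(x)$ towards $s$. Put $\Phi(x)=(f(x)^2+g(x)^2)/2^i$, which equals 1 for a leaf. Let $p(x)$ be the weight of the protected pairs whose lowest common ancestor is $x$.

Let $x$ have children $x_1,x_2$. If both child edges point to $x$, then $p(x)=0$ and $\Phi(x)=(f(x_1)+f(x_2))^2/2^i$. The case where both point away from $x$ is symmetric. If they form the path $x_1\to x\to x_2$, then $p(x)=f(x_1)g(x_2)/2^i$ and $\Phi(x)+2p(x)=(f(x_1)+g(x_2))^2/2^i$. In all cases, the inequality $(y+y')^2\le2y^2+2y'^2$ gives

$$
\Phi(x)+2p(x)\le\Phi(x_1)+\Phi(x_2).
$$

Summing over the inner nodes shows that the protected weight is at most $k/2$. ∎

## 4 Uniform Demands

The problem 2NCON of [1] treats all pairs of its two-connected customers alike. For such demands the logarithmic loss disappears.

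**Theorem 3** *Every 2-node-connected graph with $k\ge2$ customers has an orientation that protects at least $k^2/64$ customer pairs.*

*Proof* We use the routes and spans of Section 2.5 with $M=K_0$. Every customer $w$ is local. Write its span as $[c_w,d_w]$, in the order of $I_{K_0}$. Each child $K$ of $K_0$ is regular. So all its customers have $d_w=h(K)$, and $O_0(K)$ directs all their routes *forward*, from $c_w$ to $d_w$.

Partition the customers into *groups*, one for each child and a singleton for each customer in $I_{K_0}$. By Lemma 1, each group has at most $k/2$ members.

Let $m$ be the first node of $I_{K_0}$ for which $A=\{w:d_w\le m\}$ has at least $k/8$ members. Put $Z=\{w\notin A:c_w\ge m\}$.

Suppose that $|Z|\ge k/8$. Direct $P_{K_0}$ and all routes forward. Any $u\in A$ and $v\in Z$ belong to different groups, since $d_u\le m<d_v$. They are protected as in (iv). This gives at least $k^2/64$ pairs.

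Otherwise the set $X=\{w\notin Z:d_w\ge m\}$ has more than $3k/4$ members. Each $w\in X$ satisfies $c_w<m\le d_w$ or equals $m$. By convexity, the number of pairs in $X$ from different groups is at least

$$
\frac k2\Bigl(|X|-\frac k2\Bigr)\ge\frac{k^2}8 .
$$

Give each child $K$ independently the orientation $O_0(K)$ or its reversal, each with probability $1/2$. Direct $P_{K_0}$ forward and then, with probability $1/2$, reverse all its edges before $m$.

Let $u,v\in X$ be from different groups. If their spans are nested, the cycle in (iii) appears with probability at least $1/8$. Otherwise we may assume $c_u<c_v<m\le d_u<d_v$. With probability $1/8$, the route of $u$ is forward, the route of $v$ is backward, and the edges before $m$ are reversed. Then

$$
c_u\to u\to d_u\to d_v\to v\to c_v\to c_u
$$

is a directed cycle. The expected number of protected pairs is thus at least $k^2/64$. ∎

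**Observation 3** *In $K_{2,k}$, take the side of size $k$ as the customers, and let $s$ be a node of the other side. In a protected pair, one customer has its edge directed towards $s$ and the other away from $s$. Hence no orientation protects more than $k^2/4$ pairs.*

## 5 Covering All Pairs

Theorem 2 also gives a characterization by orientations in which no node plays a special role.

**Corollary 2** *In a 2-node-connected graph with $k\ge2$ customers, there are $\lceil3200\log^2k\rceil$ orientations such that every customer pair is protected by one of them. For $K_{2,k}$, at least $\lceil\log k\rceil$ orientations are needed.*

*In particular, a graph on $n\ge3$ nodes is 2-node-connected if and only if it has at most $\lceil3200\log^2n\rceil$ orientations such that any two nodes lie on a directed cycle in one of them.*

*Proof* Draw $\lceil3200\log^2k\rceil$ independent orientations as in Theorem 2. A fixed pair is protected by none of them with probability at most $\exp(-\frac{3200}{2304}\log k)<k^{-2}$. There are fewer than $k^2$ pairs, so some outcome protects all of them.

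In $K_{2,k}$, record for each customer the direction of its edge to $s$ in each orientation. By Observation 3, these $k$ binary vectors must be distinct. This gives the lower bound.

For the last statement, take all nodes as customers. Conversely, a graph in which any two nodes lie on a cycle is 2-node-connected. ∎

## 6 Conclusion

Without a root, one orientation of a 2-node-connected graph can protect a constant share of all customer pairs. For arbitrary weighted demands on $k$ customers, the worst-case share is $\Theta(1/\log k)$. By subdividing edges, the same guarantees hold for directed cycles through pairs from a set of $k$ prescribed edges.

We have not determined the order of the covering number, whose worst case lies between $\log k$ and $O(\log^2k)$. To reach $O(\log k)$, it would suffice to replace the random choices of Definition 2 by a constant number of orientations per scale. We also do not know whether 3-node-connectivity guarantees a constant share for weighted demands.
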